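# Consensus-Based Filtering of Periodic Systems: Two-Sided Performance Gap Bounds With Network-Independent Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a periodic system, the steady-state gap between consensus-on-measurement distributed filtering (CMDF) and centralized Kalman filtering (CKF) is known to be at most $Mq^L$. Here the number $L$ of fusion steps is at least the network diameter, $q$ exceeds the second largest eigenvalue modulus $\sigma_2$ of the weight matrix, and $M$ depends on the network. This paper bounds the posterior gap from both sides. It assumes positive definite noise covariances and covers every $L$ for which the sensors heard by a node detect the system. The constants depend only on the system and its sensors. The two bounds match under a splitting condition, which holds whenever the characteristic multipliers on the unit circle are semisimple or absent. Without that condition they still match near consensus, and the upper bound has the optimal exponent. Two consequences follow. First, the gap decays at rate $\sigma_2^2$ or faster, and at exactly this rate at the worst node if every node has a sensor. Second, a diameter's worth of fusion steps keeps the gap bounded over all networks carrying the given sensors if and only if no multiplier lies on the unit circle.

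## I. Introduction

Periodic models describe multirate sampling, scheduled sensing and orbital motion, and their optimal filter is governed by a discrete-time periodic Riccati equation (DPRE) [1], [2]. When the measurements are spread over a sensor network, CMDF [3], [4] imitates this filter with $L$ averaging steps per sample. The basic design question is how much accuracy is lost when $L$ is finite.

Qian *et al.* gave an exponential bound, first for time-invariant systems [5] and then for periodic systems [6]. Corollary 1 of [6] compares the steady-state prediction error covariances of node $i$ and of CKF:

$$\big\|\tilde P_{i,k}^{(L)}-P_k\big\|\le Mq^L,\qquad L\ge d. \tag{1}$$

Here $d$ is the diameter, $q\in(\sigma_2,1)$ is arbitrary, and $M$ depends on $q$, the system and the network. Since then, Lyu *et al.* [7] have analyzed consensus filtering under mismatched noise covariances. Yang *et al.* [8] have modified CMDF to use the exact covariance of the fused measurement. Perez-Salesa *et al.* [9] have proved asymptotic optimality of a continuous-time distributed filter for time-varying systems.

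It is also classical that a slightly mistuned optimal estimator loses accuracy only to second order. See Cleveland [10] on projection with a wrong inner product, and Mania *et al.* [11] on linear quadratic control. A quadratic *upper* bound near consensus is therefore to be expected, and that principle is not claimed here.

However, these results do not determine the gap of a given periodic system. They provide no matching lower bound, and they say little before the averaging has mixed. On a ring of $N$ nodes with $L=d$, for example, a distant sensor receives a weight exponentially small in $N$. Bounds based on the ratio of the extreme weights are then exponentially large. It turns out that the true gap can remain bounded, even for an unstable system, and that the multipliers on the unit circle decide whether it does.

Let $w$ be the vector of weights $w_j=Nl_{ij}^{(L)}$ that node $i$ gives to the sensors, and let $\Delta(w)=\min\{1,|w-\mathbf 1|^2\}$. Suppose that the noise covariances are positive definite and that the sensors with $w_j>0$ detect the system. This paper makes three contributions.

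1. **Leading term and exact rate.** For positive weights, the gap lies between $a^2H$ and $b^2H$ in the semidefinite order. The matrix $H$ is computed from CKF by two linear equations, and $a,b$ are the smallest and largest of $1,w_1,w_2,\dots$ (**Theorem 1**). A nondegeneracy argument then gives the exact decay rate at each node, which is at most $\sigma_2^2$ (**Corollary 1**).

2. **Two-sided bounds before and after mixing.** Under a splitting condition, the gap has the exact order $\Delta(w)\Gamma(w)$, where $\Gamma$ is an explicit maximum of powers of the weights. For every other system there are two-sided bounds whose upper exponent is optimal (**Theorem 2**, the main result). No constant depends on the network.

3. **A dichotomy.** The gap is bounded over all networks and all $L\ge d$ exactly when no multiplier has modulus one (**Corollary 2**).

The results concern the posterior covariance. All upper bounds carry over to the prediction covariance in (1), and the lower bounds do so when the state matrices are invertible. The proof of Theorem 2 combines the Stewart–Todd theorem on scaled pseudoinverses [12], [13] with a low-gain construction in the spirit of [14]. The limit in which one common weight tends to zero is the classical expensive-control problem [15]. The difficulty here is that the weights may lie on arbitrarily different scales.

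Section II states the problem. Section III studies convergence to CKF, and Section IV proves the main theorem. Section V gives examples, and Section VI concludes.

*Notation:* $|\cdot|$ is the Euclidean norm. $\|\cdot\|$ is the spectral norm of a matrix or the $\ell^2$ norm of a sequence. $X^\top$ and $X^*$ are the transpose and the conjugate transpose, and $\mathbf 1$ is the all-ones vector. Inequalities between symmetric matrices refer to the semidefinite order.

## II. Preliminaries and Problem Formulation

### A. System Model

The target and the $N$ nodes obey

$$x_{k+1}=A_kx_k+\omega_k,\qquad y_{j,k}=C_{j,k}x_k+v_{j,k}, \tag{2}$$

with $x_k\in\mathbb R^n$. The noises are zero-mean, white and Gaussian, and are independent of each other and of $x_0$. Their covariances are $Q_k>0$ and $R_{j,k}>0$. All matrices have period $\mathcal T$. After replacing $y_{j,k}$ by $R_{j,k}^{-1/2}y_{j,k}$, one may take $R_{j,k}=I$.

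The nodes with $C_{j,k}\neq0$ for some $k$ are the *sensors*, labelled $1,\dots,s$ with $s\ge1$. The other nodes are *relays*. The *plant* consists of the matrices $A_k$, $Q_k$ and the $s$ sensors. Its *multipliers* are the eigenvalues of the monodromy matrix $A_{\mathcal T-1}\cdots A_0$.

A *network* is a graph on $N\ge s$ nodes with a nonnegative weight matrix $\mathcal L=[l_{ij}]$, where $l_{ij}>0$ means that $i$ hears $j$. The entries of $\mathcal L^L$ are written $l_{ij}^{(L)}$.

From now on, $c$ and $M$ denote positive constants that **depend only on the plant** and may change from line to line. The notation $f\asymp g$ means $cg\le f\le Mg$.

### B. Review of Consensus-Based Distributed Filtering

At time $k$, each node $j$ forms $NC_{j,k}^\top C_{j,k}$ and $NC_{j,k}^\top y_{j,k}$. The network averages both quantities $L$ times with $\mathcal L$. Node $i$ thereby gives the sensors the weights

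$$w_j=Nl_{ij}^{(L)},\qquad j=1,\dots,s. \tag{3}$$

Its filter, Algorithm 1 of [6], is

$$
\begin{aligned}
\hat x_{k|k-1}&=A_{k-1}\hat x_{k-1|k-1},\\
P_{k|k-1}&=A_{k-1}P_{k-1|k-1}A_{k-1}^\top+Q_{k-1},\\
P_{k|k}^{-1}&=P_{k|k-1}^{-1}+\textstyle\sum_jw_jC_{j,k}^\top C_{j,k},\\
\hat x_{k|k}&=\hat x_{k|k-1}+P_{k|k}\textstyle\sum_jw_jC_{j,k}^\top(y_{j,k}-C_{j,k}\hat x_{k|k-1}).
\end{aligned}
$$

The network, the node and $L$ enter only through $w$, and CKF is the case $w=\mathbf 1$.

### C. Problem Formulation

Call $w\in[0,\infty)^s$ *admissible* if the sensors with $w_j>0$ detect (2). This means that some periodic output injection from these sensors is stabilizing, a property called uniform observability in [6]. Two problems are addressed:

1. Find the exact rate at which the true error covariance approaches that of CKF as $L\to\infty$.
2. Bound the gap from both sides, uniformly over all admissible $w$.

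### D. Useful Lemmas

**Lemma 1** ([1]; [6, Lemma 4 and Theorem 1]). *For admissible $w$, the matrix $P_{k|k-1}$ converges to the stabilizing periodic solution of its DPRE. The true error covariance converges to the periodic solution of the Lyapunov equation associated with the limiting gains.*

**Lemma 2** (Stewart [12], Todd [13]). *For every real matrix $B$ there is $\chi(B)<\infty$ with the following property. Let $\alpha_l\ge0$, and let $v$ minimize $\sum_{\alpha_l>0}|v_l|^2/\alpha_l$ subject to $Bv=y$ and to $v_l=0$ whenever $\alpha_l=0$. Then $|v|\le\chi(B)|y|$.*

The usual statement is that $DB^\top(BDB^\top)^{-1}$ is bounded over all positive diagonal $D$ when $B$ has full row rank. Lemma 2 follows by applying it to the finitely many column submatrices of $B$, with redundant rows deleted.

## III. Convergence Analysis

### A. Basic Assumptions

**Assumption 1.** The graph is strongly connected, and $\mathcal L$ is doubly stochastic with positive diagonal.

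**Assumption 2.** The $s$ sensors together detect (2).

These are the assumptions of [6], with the positive diagonal made explicit as in [5]. They ensure that the weights (3) are positive, hence admissible, for $L\ge d$, and that they tend to $\mathbf 1$. Theorems 1 and 2 use only Assumption 2.

### B. Convergence to the Centralized Filter

One period is conveniently collected in the standard cyclic form [2]. Let $\nu=n\mathcal T$, and index blocks modulo $\mathcal T$. Let $A\in\mathbb R^{\nu\times\nu}$ have $A_k$ in block $(k+1,k)$ and zeros elsewhere. Let $Q$ be block diagonal with $Q_k$ in position $k+1$. Put $C_j=\operatorname{diag}(C_{j,0},\dots,C_{j,\mathcal T-1})$, let $C$ stack $C_1,\dots,C_s$, and let $W=\operatorname{diag}(w_1I,\dots,w_sI)$.

Arrange the limits of $P_{k|k-1}$, of $P_{k|k}$ and of the true posterior error covariance in block-diagonal matrices $P_w$, $\bar P_w$ and $\Sigma_w$. By Lemma 1,

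$$
\begin{aligned}
P_w&=A\bar P_wA^\top+Q,&\bar P_w&=(P_w^{-1}+C^\top WC)^{-1},\\
K_w&=\bar P_wC^\top W,&G_w&=I-K_wC=\bar P_wP_w^{-1}.
\end{aligned} \tag{4}
$$

The matrix $F_w=G_wA$ is Schur stable, and

$$\Sigma_w=F_w\Sigma_wF_w^\top+G_wQG_w^\top+K_wK_w^\top. \tag{5}$$

The subscript is dropped when $w=\mathbf 1$, in which case $\Sigma=\bar P$. Put $\Omega=CPC^\top+I$. The *performance gap* is

$$E(w)=\Sigma_w-\bar P=\operatorname{diag}(E_0,\dots,E_{\mathcal T-1}),$$

so $\|E(w)\|$ is the largest gap over one period. For the weights (3), write $E^{(i,L)}$. The matrix in (1) satisfies

$$\tilde P_{i,k+1}^{(L)}-P_{k+1}=A_kE_kA_k^\top. \tag{6}$$

The analysis uses the duality between estimation and control. A *trajectory from* $z\in\mathbb C^\nu$ is a pair $(\xi,u)$ of square-summable sequences with

$$\eta_0=z,\qquad \xi_t=\eta_t-C^\top u_t,\qquad \eta_{t+1}=A^\top\xi_t. \tag{7}$$

Let $u_j$ be the input sequence of sensor $j$. With the conventions $0/0=0$ and $x/0=\infty$ for $x>0$, define

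$$\|\xi\|_Q^2=\sum_t\xi_t^*Q\xi_t,\qquad \|u\|_w^2=\sum_j\frac{\|u_j\|^2}{w_j},\qquad \mathcal C_w=\|\xi\|_Q^2+\|u\|_w^2.$$

**Lemma 3.** *For admissible $w$, a unique trajectory $\pi_w(z)$ from $z$ minimizes $\mathcal C_w$. It satisfies*

$$\mathcal C_w(\pi_w(z))=z^*\bar P_wz,\qquad \mathcal C_{\mathbf 1}(\pi_w(z))=z^*\Sigma_wz.$$

*Moreover,*

$$E(w)=F_wE(w)F_w^\top+(K_w-K)\Omega(K_w-K)^\top. \tag{8}$$

Appendix A recalls the standard argument.

For $\delta\in\mathbb R^s$, let $D_\delta=\operatorname{diag}(\delta_1I,\dots,\delta_sI)$, and define $Y$, $Z(\delta)$ and $H(\delta)$ by

$$
\begin{aligned}
Y&=A(GYG^\top+KD_\delta K^\top)A^\top,\\
Z(\delta)&=GYC^\top-KD_\delta,\\
H(\delta)&=FH(\delta)F^\top+Z(\delta)\Omega^{-1}Z(\delta)^\top.
\end{aligned} \tag{9}
$$

The coefficients involve only CKF, and $H$ is quadratic in $\delta$.

**Theorem 1.** *Let Assumption 2 hold and let all $w_j>0$. Put $\delta_j=1/w_j-1$, $a=\min\{1,w_1,\dots,w_s\}$ and $b=\max\{1,w_1,\dots,w_s\}$. Then*

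$$a^2H(\delta)\le E(w)\le b^2H(\delta),\qquad H(\delta)\le\big(\max_j\delta_j^2\big)\bar P. \tag{10}$$

*Proof.* Give the square-summable pairs $(\xi,u)$ the Hilbert norm $\mathcal C_{\mathbf 1}^{1/2}$. The trajectories from $0$ form a closed subspace $\mathcal N$. Let $\Pi$ be the orthogonal projection onto it, and let $\mathcal D(\xi,u)=(0,D_\delta u)$. Then $\mathcal C_w(\pi)=\langle\pi,(I+\mathcal D)\pi\rangle$.

Fix $z$. Optimality gives $\Pi\pi_{\mathbf 1}=0$ and $\Pi(I+\mathcal D)\pi_w=0$. Hence $e=\pi_w-\pi_{\mathbf 1}\in\mathcal N$ satisfies

$$\|e\|^2=z^*E(w)z,\qquad \Pi(I+\mathcal D)e=-\Pi\mathcal D\pi_{\mathbf 1}.$$

On $\mathcal N$, the operator $\Pi(I+\mathcal D)$ is self-adjoint with spectrum in $[1/b,1/a]$. Therefore

$$a^2\|\Pi\mathcal D\pi_{\mathbf 1}\|^2\le z^*E(w)z\le b^2\|\Pi\mathcal D\pi_{\mathbf 1}\|^2.$$

Apply this inequality to $w_j(\tau)=1/(1+\tau\delta_j)$ and let $\tau\downarrow0$. It follows that

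$$\|\Pi\mathcal D\pi_{\mathbf 1}\|^2=\lim_{\tau\downarrow0}\tau^{-2}z^*E(w(\tau))z.$$

The linearization of the Riccati equation at $P$ is the invertible map $X\mapsto X-AGXG^\top A^\top$. By the implicit function theorem, the stabilizing solution $P_{w(\tau)}$ is smooth near $\tau=0$, with derivative $Y$ there. Differentiating $K_w=P_wC^\top(CP_wC^\top+W^{-1})^{-1}$ gives

$$K_{w(\tau)}=K+\tau Z(\delta)\Omega^{-1}+O(\tau^2).$$

By (8), the limit equals $z^*H(\delta)z$. The last claim follows from $\|\Pi\mathcal D\pi_{\mathbf 1}\|\le\max_j|\delta_j|\,\|\pi_{\mathbf 1}\|$. ∎

Errors in different weights might conceivably cancel, so that a wrong $w$ produces the optimal gain. The next lemma excludes this uniformly, including for weights near zero or infinity.

**Lemma 4.** *Every admissible $w$ satisfies $\|E(w)\|\ge c\,\Delta(w)$, where $\Delta(w)=\min\{1,|w-\mathbf 1|^2\}$.*

See Appendix B for the proof.

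If $|w-\mathbf 1|\le1/2$, then $b\le3/2$ and $|\delta|\le2|w-\mathbf 1|$. Theorem 1 and Lemma 4 thus give

$$\|E(w)\|\asymp|w-\mathbf 1|^2\qquad\text{for }|w-\mathbf 1|\le1/2. \tag{11}$$

Let $\tilde{\mathcal L}=\mathcal L-\mathbf 1\mathbf 1^\top/N$, whose spectral radius is $\sigma_2<1$. Let $\kappa$ be the size of its largest Jordan block with an eigenvalue of modulus $\sigma_2$.

**Corollary 1.** *Let Assumptions 1 and 2 hold.*

1. *Let $1/\rho_i$ be the smallest modulus of a pole of the functions $\zeta\mapsto[(I-\zeta\tilde{\mathcal L})^{-1}]_{ij}$, $j\le s$, with $\rho_i=0$ if there is no pole. Then*
$$\limsup_{L\to\infty}\|E^{(i,L)}\|^{1/L}=\rho_i^2\le\sigma_2^2.$$
2. *If $\sigma_2>0$, there is a constant $M'$, depending on the plant and the network, such that*
$$\max_i\|E^{(i,L)}\|\le M'L^{2\kappa-2}\sigma_2^{2L},\qquad L\ge d.$$
*If also $s=N$, the reverse inequality holds with another positive constant.*

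*Proof.* For $L\ge1$ one has $w_j-1=N[\tilde{\mathcal L}^L]_{ij}$, and (11) applies for all large $L$. The first claim is the Cauchy–Hadamard formula for the entries of $\sum_L\zeta^L\tilde{\mathcal L}^L$. For the second, the Jordan form shows that $\|\tilde{\mathcal L}^L\|$ lies between two positive multiples of $L^{\kappa-1}\sigma_2^L$. The finitely many remaining $L\ge d$ are absorbed into the constants, using Lemma 4 for the lower bound. ∎

**Remark 1.** By (6), the bound (1) holds for every $q>\sigma_2^2$. Since $a,b\to1$, Theorem 1 also gives the gap with vanishing relative error, at every phase and in every direction of the state space.

## IV. Performance Gap Analysis

This section treats all admissible weights. The answer depends on which sensors observe the modes on the unit circle.

Let $\mathcal U_\emptyset\subset\mathbb C^\nu$ be the sum of the generalized eigenspaces of $A$ for eigenvalues of modulus one. For a set $J$ of sensors, let $\mathcal U_J$ be its intersection with the unobservable subspace of $(A,(C_j)_{j\in J})$. Let $r(J)$ be the size of the largest Jordan block of $A$ on $\mathcal U_J$, with $r(J)=0$ if $\mathcal U_J=\{0\}$.

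Put $r=r(\emptyset)$. The power $A^{\mathcal T}$ is block diagonal, with the monodromy matrices as its blocks. Hence $r$ is the size of the largest Jordan block of a multiplier on the unit circle, and $r=0$ means that there is no such multiplier.

Call the plant *split* if every $\mathcal U_J$ has an $A$-invariant complement in $\mathcal U_\emptyset$. Every plant with $r\le1$ is split.

For admissible $w$ and integers $p\ge1$, define

$$
\begin{gathered}
\mu_p(w)=\max\big\{t\in(0,1]:\ r(\{j:w_j\ge t\})<p\big\},\\
\theta_p=1-\frac1{2p},\qquad \Gamma(w)=\max_{p\ge1}\mu_p(w)^{-\theta_p}.
\end{gathered} \tag{12}
$$

These numbers exist by admissibility, and $\mu_p=1$ for $p>r$. In words, $\mu_1$ is the highest threshold, capped at one, at which the sensors of at least that weight observe every mode on the unit circle.

Some dual notation is also needed. Write $\Lambda=A^\top$. Let $\mathcal X_-$, $\mathcal X_0$ and $\mathcal X_+$ be its spectral subspaces for eigenvalues inside, on and outside the unit circle, with projectors $\Pi_-$, $\Pi_0$ and $\Pi_+$.

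Let $\mathcal R_J$ be the intersection of $\mathcal X_0$ with the reachable subspace of $(\Lambda,(C_j^\top)_{j\in J})$. Since $\Pi_0$ is a polynomial in $\Lambda$, the space $\mathcal R_J$ is also the image of that reachable subspace under $\Pi_0$. Consequently, $\mathcal U_J$ and $\mathcal R_J$ are each other's annihilators under the nondegenerate pairing $x^\top z$ of $\mathcal U_\emptyset$ with $\mathcal X_0$. So $r(J)$ is the size of the largest Jordan block of $\Lambda$ on $\mathcal X_0/\mathcal R_J$. In a split plant, each $\mathcal R_J$ has a $\Lambda$-invariant complement in $\mathcal X_0$.

Three lemmas prepare the main theorem. The first shows that the true covariance is controlled by the nominal covariance on $\mathcal X_0$ alone.

**Lemma 5.** *For every admissible $w$,*

$$\|\Sigma_w\|\le M\Big(1+\max_{z\in\mathcal X_0,\ |z|\le1}z^*\bar P_wz\Big).$$

See Appendix C for the proof.

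**Lemma 6.** *Let $w$ be admissible, $0<\mu\le1$, $1\le p\le r$, and $w_j\ge\mu$ for all $j\in J$. If $z\in\mathcal R_J\cap\bigoplus_{|\lambda|=1}\ker(\Lambda-\lambda I)^p$, then*

$$z^*\bar P_wz\le M\mu^{-\theta_p}|z|^2.$$

See Appendix D for the proof.

**Lemma 7.** *Let $V\Lambda=\mathcal JV$, where $\mathcal J$ is an upper triangular $p\times p$ Jordan block with an eigenvalue of modulus one. Let $Vz=e_p$, the last coordinate vector. There is $c_{V,z}>0$, depending only on $V$, $z$ and the plant, such that*

$$z^*\Sigma_wz\ge c_{V,z}\big(\mu\,z^*\bar P_wz\big)^{-(2p-1)}$$

*whenever $w$ is admissible, $\mu>0$, and $VC_j^\top=0$ for all $j$ with $w_j>\mu$.*

See Appendix E for the proof.

**Theorem 2.** *Let Assumption 2 hold. The following estimates are valid for all admissible $w$, with constants that depend only on the plant.*

1. *If the plant is split, then*
$$\|E(w)\|\asymp\Delta(w)\,\Gamma(w). \tag{13}$$
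*In particular, $\|E(w)\|\asymp\Delta(w)$ if $r=0$, and $\|E(w)\|\asymp\Delta(w)\mu_1(w)^{-1/2}$ if $r=1$.*
2. *For every plant with $r\ge1$,*
$$c\,\Delta(w)\,\mu_1(w)^{-1/(2r)}\le\|E(w)\|\le M\,\Delta(w)\,\mu_1(w)^{-\theta_r}. \tag{14}$$
*The upper exponent is optimal for each such plant, since $\|E(t\mathbf 1)\|\asymp t^{-\theta_r}$ for $0<t\le1/2$.*

*Proof.* **Step 1: Reduction to $\Sigma_w$.** If $|w-\mathbf 1|\le1/2$, then (11) gives $\|E(w)\|\asymp\Delta(w)$ and $\|\Sigma_w\|\asymp1$. Otherwise $1/4\le\Delta(w)\le1$, and Lemma 4 gives $\|E(w)\|\ge c$. In that case

$$\|E(w)\|\le\|\Sigma_w\|\le\|E(w)\|+\|\bar P\|\le M\|E(w)\|.$$

In both cases,

$$\|E(w)\|\asymp\Delta(w)\,\|\Sigma_w\|. \tag{15}$$

It remains to estimate $\|\Sigma_w\|$, which is always at least $\|\bar P\|>0$. Every subspace and every pair $(V,z)$ chosen below depends only on a subset or an ordering of the sensors. There are finitely many of these, so the constants are uniform in $w$.

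**Step 2: Proof of part 2.** The set $J=\{j:w_j\ge\mu_1\}$ has $r(J)=0$, so $\mathcal R_J=\mathcal X_0$. Lemma 6 gives

$$z^*\bar P_wz\le M\mu_1^{-\theta_r}|z|^2,\qquad z\in\mathcal X_0. \tag{16}$$

The upper bound in (14) follows from Lemma 5 and (15).

The lower bound is immediate if $\mu_1=1$. If $\mu_1<1$, its maximality implies $r(J')\ge1$ for $J'=\{j:w_j>\mu_1\}$. Choose an eigenvector $x\in\mathcal U_{J'}$ of $A$, and choose $z\in\mathcal X_0$ with $x^\top z=1$. Apply Lemma 7 with $V=x^\top$, $p=1$ and $\mu=\mu_1$. Together with (16), it yields

$$\|\Sigma_w\|\ge c\,\mu_1^{-(1-\theta_r)}=c\,\mu_1^{-1/(2r)}.$$

For $w=t\mathbf 1$ with $t\le1/2$, one has $\mu_1=t$ and $\Delta(w)\ge1/4$. Fix a Jordan basis of $\Lambda$. Let $V$ extract the coordinates of a chain of length $r$ in $\mathcal X_0$, and let $z$ be the last vector of that chain. No weight exceeds $t$, so Lemma 7 and (16) give

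$$\|\Sigma_w\|\ge c\,\big(t^{1/(2r)}\big)^{-(2r-1)}=c\,t^{-\theta_r}.$$

**Step 3: Proof of part 1.** Relabel the sensors so that $w_1\ge\dots\ge w_s$, and put $\mathcal R_m=\mathcal R_{\{1,\dots,m\}}$. Then $\mathcal R_0=\{0\}$ and $\mathcal R_s=\mathcal X_0$. Let $\mathcal Z_m$ be the intersection of $\mathcal R_m$ with an invariant complement of $\mathcal R_{m-1}$. These subspaces are invariant, and

$$\mathcal R_m=\mathcal Z_1\oplus\dots\oplus\mathcal Z_m.$$

Let $p_m$ be the size of the largest Jordan block on $\mathcal Z_m$, with $p_m=0$ if $\mathcal Z_m=\{0\}$. Put $\hat w_m=\min\{1,w_m\}$. By admissibility, $w_m>0$ whenever $p_m\ge1$.

Since $r(\{1,\dots,m\})=\max_{l>m}p_l$, the number $\mu_p$ is the smallest $\hat w_m$ with $p_m\ge p$, or $1$ if there is none. Hence

$$\Gamma(w)=\max\Big(\{1\}\cup\big\{\hat w_m^{-\theta_{p_m}}:p_m\ge1\big\}\Big).$$

For $p_m\ge1$, Lemma 6 with $J=\{1,\dots,m\}$ gives

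$$z^*\bar P_wz\le M\hat w_m^{-\theta_{p_m}}|z|^2,\qquad z\in\mathcal Z_m. \tag{17}$$

Decomposing a vector of $\mathcal X_0$ along the $\mathcal Z_m$ and using Lemma 5 yields $\|\Sigma_w\|\le M\Gamma(w)$.

Conversely, fix $m$ with $p_m\ge1$ and $w_m<1$. Take a Jordan basis adapted to $\mathcal X_-\oplus\mathcal X_+\oplus\mathcal Z_1\oplus\dots\oplus\mathcal Z_s$. Let $V$ extract the coordinates of a longest chain in $\mathcal Z_m$, and let $z$ be its last vector. If $w_j>w_m$, then $j<m$. The range of $\Pi_0C_j^\top$ then lies in $\mathcal R_{m-1}$, so $VC_j^\top=0$. Lemma 7 with $\mu=w_m$, together with (17), gives

$$\|\Sigma_w\|\ge c\,\big(w_m^{1/(2p_m)}\big)^{-(2p_m-1)}=c\,w_m^{-\theta_{p_m}}.$$

Thus $\|\Sigma_w\|\asymp\Gamma(w)$, and (15) completes the proof. ∎

**Corollary 2.** *For a plant satisfying Assumption 2, the following are equivalent:*

1. *No multiplier has modulus one.*
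2. *There is $M$ such that $\|E(w)\|\le M\Delta(w)$ for every admissible $w$.*
3. *$\|E^{(i,L)}\|$ is bounded over all networks satisfying Assumption 1, all nodes $i$ and all $L\ge d$.*

*Proof.* Theorem 2 shows that 1 implies 2, and 2 implies 3 because $\Delta\le1$. Suppose that 1 fails. Take $N=s+1$, $\mathcal L=(1-t)I+t\mathbf 1\mathbf 1^\top/N$ and $L=d=1$. The relay has $w=t\mathbf 1$, so its gap has order $t^{-\theta_r}$. This is unbounded as $t\downarrow0$. ∎

**Remark 2.** Theorem 2 includes $L<d$, provided that the sensors within $L$ hops detect the system. It also covers graphs and fusion steps that vary with period $\mathcal T$. For this, regard each nonzero $C_{j,k}$, $0\le k<\mathcal T$, as a separate sensor that is active at one phase.

## V. Examples

All examples are worked analytically.

**Example 1 (an unstable plant and an integrator).** Let $n=s=\mathcal T=1$ and $Q=C=1$. Equations (4) and (5) become

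$$K_w\big(1-A^2(1-K_w)\big)=w(1-K_w),\qquad \Sigma_w=\frac{(1-K_w)^2+K_w^2}{1-A^2(1-K_w)^2}.$$

For $A=1$, one finds $\Sigma_w\sim1/(2\sqrt w)$ as $w\downarrow0$. For $A=2$, one has $3/4<K_w<1$, and hence $\Sigma_w<1$ for every $w>0$. Yet the nominal covariance $\bar P_w=K_w/w$ diverges as $w\downarrow0$. The triangle inequality through the nominal covariance, used in [5], [6], therefore cannot give Corollary 2.

**Example 2 (a ring).** Place the sensors at consecutive nodes of a ring with $N\ge\max\{2s,128\}$. Use self-weight $1/2$ and neighbor weights $1/4$, so that $d=\lfloor N/2\rfloor$. If $r=0$, the gap is at most $M$ for every $L\ge d$. If $r\ge1$, then

$$\max_i\|E^{(i,L)}\|\ge c\exp\Big(\frac{N^2}{128rL}\Big),\qquad d\le L\le \frac{N^2}{256}. \tag{18}$$

To prove (18), choose a node $i$ at distance at least $N/4$ from every sensor. Let $X+L$ be binomial with parameters $(2L,1/2)$. Then $l_{ij}^{(L)}$ is the sum of $\mathbb P(X=x)$ over $x\equiv j-i\pmod N$, and all these $x$ satisfy $|x|\ge N/4$.

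By unimodality, each term is at most the average probability of the $\lceil N/8\rceil$ consecutive integers that start at $x$ and run toward zero. These sets are disjoint and lie in $\{|x|\ge N/8\}$. Hoeffding's inequality gives

$$w_j\le8\,\mathbb P(|X|\ge N/8)\le16e^{-N^2/(64L)}<1/2.$$

Hence $\Delta(w)\ge1/4$. Since $\mu_1\le\max_jw_j$, (14) yields (18).

On the other hand, $|w_j-1|\le\sum_{l=1}^{N-1}\cos^{2L}(\pi l/N)<1/2$ for $L\ge N^2$, and (14) then bounds the gap. So $\lfloor N/2\rfloor$ fusion steps suffice for a bounded gap when $r=0$, whereas the threshold has order $N^2$ when $r\ge1$.

**Example 3 (target tracking).** The model simulated in [5] consists of two double integrators, and each sensor measures one position coordinate. Each $\mathcal U_J$ is a sum of whole Jordan blocks, so the plant is split with $r=2$. Let $w_x$ and $w_y$ be the largest weights among the sensors of the two coordinates. Then (13) reads

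$$\|E(w)\|\asymp\Delta(w)\min\{1,w_x,w_y\}^{-3/4}.$$

**Example 4 (the splitting condition cannot be dropped).** Let

$$A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\quad C_1=(0\ \ 1),\quad C_2=(1\ \ 0),\quad Q=I,\quad w=(\epsilon^3,\epsilon^4),$$

with $\epsilon$ small. Then $\Gamma(w)=\epsilon^{-9/4}$. For $z=(1,0)^\top$, (16) gives $z^*\bar P_wz\le M\epsilon^{-3}$. The optimal trajectory therefore has $\|u_1\|^2\le M$ and $\|u_2\|^2\le M\epsilon$.

The second coordinate of $\xi_t$ is $t-\sum_{l\le t}\big(u_{1,l}+(t-l)u_{2,l}\big)$. For $t\ge1$, its modulus is at least $t-M\sqrt t-M\sqrt{\epsilon t^3}$. This is at least $t/2$ for $t$ between a constant and $c/\epsilon$. Thus $\|E(w)\|\ge c\epsilon^{-3}$, and (13) fails for this plant.

## VI. Conclusion

The gap between CMDF and CKF has been bounded from both sides, with constants that do not depend on the network. Near consensus it has the order of the squared weight error for every detectable plant, which gives the exact decay rate in $L$. Away from consensus, only multipliers on the unit circle can make it unbounded, and for split plants its order is the explicit expression (13). For plants that are not split, the worst-case exponent is determined, but the exact order at an arbitrary weight vector remains open between the two bounds in (14).

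## Appendix A: Proof of Lemma 3

Delete the sensors with $w_j=0$, whose inputs vanish on every trajectory of finite cost. Put $\Omega_w=CP_wC^\top+W^{-1}$ and $g_t=u_t-K_w^\top\eta_t$. Completing the square gives

$$\xi_t^*P_w\xi_t+u_t^*W^{-1}u_t=\eta_t^*\bar P_w\eta_t+g_t^*\Omega_wg_t.$$

By (4), $\xi_t^*P_w\xi_t=\xi_t^*Q\xi_t+\eta_{t+1}^*\bar P_w\eta_{t+1}$. Summing over $t$ yields

$$\mathcal C_w(\xi,u)=z^*\bar P_wz+\sum_tg_t^*\Omega_wg_t. \tag{19}$$

The unique minimizer is given by $u_t=K_w^\top\eta_t$. It is square-summable because $\eta_{t+1}=F_w^\top\eta_t$. Along it, (5) gives

$$\eta_t^*\Sigma_w\eta_t-\eta_{t+1}^*\Sigma_w\eta_{t+1}=\xi_t^*Q\xi_t+|u_t|^2,$$

so $\mathcal C_{\mathbf 1}(\pi_w(z))=z^*\Sigma_wz$. Finally, apply (19) with weights $\mathbf 1$, and all sensors present, to $\pi_w(z)$. This gives

$$E(w)=\sum_{t\ge0}F_w^t(K_w-K)\Omega(K_w-K)^\top(F_w^\top)^t,$$

which is (8). ∎

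## Appendix B: Proof of Lemma 4

*The map $\delta\mapsto Z(\delta)$ is injective.* Suppose that $KD_\delta=GYC^\top$. Then

$$GYG^\top+KD_\delta K^\top=GY(G^\top+C^\top K^\top)=GY.$$

So $GY$ is symmetric, and $Y=AGYA^\top$. Put

$$\hat Y=P^{-1/2}YP^{-1/2},\qquad \hat A=P^{-1/2}AP^{1/2},\qquad \hat G=P^{-1/2}\bar PP^{-1/2}>0.$$

The matrices $\hat G$, $\hat Y$ and $\hat G\hat Y=P^{-1/2}GYP^{-1/2}$ are all symmetric, so $\hat G$ and $\hat Y$ commute. With $B=\hat A\hat G^{1/2}$, it follows that $\hat Y=B\hat YB^\top$. But

$$BB^\top=P^{-1/2}(P-Q)P^{-1/2}<I.$$

Hence $Y=0$ and $KD_\delta=0$. The $j$th block column of $K$ is $\bar PC_j^\top\ne0$, so $\delta=0$.

*The uniform estimate.* For a gain $\mathsf K$ near $K$, put $\mathsf G=I-\mathsf KC$. For $(q,\delta)\in\mathbb R\times\mathbb R^s$, let $X$ solve

$$X=A(\mathsf GX\mathsf G^\top+\mathsf KD_\delta\mathsf K^\top)A^\top+qQ,$$

and set $Z_{\mathsf K}(q,\delta)=\mathsf GXC^\top-\mathsf KD_\delta$. This expression is linear in $(q,\delta)$ and smooth in $\mathsf K$. Also $Z_K(0,\delta)=Z(\delta)$ and $Z_K(1,\mathbf 1)=0$. Hence there are $\varepsilon_0,c_0,M_0>0$ such that $\|\mathsf K-K\|\le\varepsilon_0$ implies

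$$\|Z_{\mathsf K}(0,\delta)\|\ge c_0|\delta|\ \text{ for all }\delta,\qquad \|Z_{\mathsf K}(1,\mathbf 1)\|\le M_0\|\mathsf K-K\|.$$

Shrink $\varepsilon_0$ so that $\varepsilon_0<\min_j\|\bar PC_j^\top\|$ and $M_0\varepsilon_0\le c_0/2$.

Suppose that $\|K_w-K\|\le\varepsilon_0$. No block column of $K_w$ can vanish, so all $w_j>0$. Put $\delta_j=1/w_j-1$. For the gain $K_w$ and the argument $(1,\mathbf 1+\delta)$, the solution $X$ is $P_w$. Since $G_wP_wC^\top=K_wW^{-1}$, one obtains $Z_{K_w}(1,\mathbf 1+\delta)=0$. By linearity,

$$c_0|\delta|\le\|Z_{K_w}(0,\delta)\|=\|Z_{K_w}(1,\mathbf 1)\|\le M_0\|K_w-K\|.$$

Thus $|\delta|\le1/2$, and $|w-\mathbf 1|\le2|\delta|\le M\|K_w-K\|$.

It follows that $\|K_w-K\|^2\ge c\Delta(w)$. This inequality is trivial in the remaining case $\|K_w-K\|>\varepsilon_0$. Finally, (8) and $\Omega\ge I$ give $\|E(w)\|\ge\|K_w-K\|^2$. ∎

## Appendix C: Proof of Lemma 5

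The idea is to identify the input cost that the unstable modes force on every trajectory, and then to cancel it.

Fix $z$ with $|z|=1$. Every solution of (7) satisfies

$$\xi_t=\Lambda^tz-\sum_{l=0}^t\Lambda^{t-l}C^\top u_l. \tag{20}$$

Negative powers of $\Lambda$ are taken on $\mathcal X_0\oplus\mathcal X_+$. Apply $\Lambda^{-t}\Pi_+$ to (20) and let $t\to\infty$. Every trajectory from $z$ is then seen to obey

$$\mathcal Bu:=\sum_{l\ge0}\Lambda^{-l}\Pi_+C^\top u_l=\Pi_+z. \tag{21}$$

Let $u^\circ$ minimize $\|u\|_w$ subject to (21). The minimum is finite by admissibility. The vector $\mathcal Bu$ depends on $u_j$ only through its orthogonal projection onto

$$\mathcal F_j=\Big\{\big(C_j(\Lambda^{-t}\Pi_+)^\top y\big)_{t\ge0}:\ y\in\mathbb C^\nu\Big\}.$$

Hence $u_j^\circ\in\mathcal F_j$. Each $\mathcal F_j$ has a finite real orthonormal basis of exponentially decaying sequences, independent of $w$. In these bases, the minimization has the form of Lemma 2 with a fixed matrix. Therefore

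$$|u_t^\circ|\le M\gamma^t,$$

where $\gamma\in(0,1)$ depends only on the plant.

Powers of $\Lambda^{-1}$ grow at most polynomially on $\mathcal X_0$. The vector

$$z'=\Pi_0z-\sum_{l\ge0}\Lambda^{-l}\Pi_0C^\top u_l^\circ\in\mathcal X_0$$

is thus well defined, and $|z'|\le M$. Let $\xi^\circ$ solve (7) from $z-z'$ with input $u^\circ$. By (20) and (21),

$$(\Pi_0+\Pi_+)\xi_t^\circ=\sum_{l>t}\Lambda^{t-l}(\Pi_0+\Pi_+)C^\top u_l^\circ,$$

which has norm at most $M\gamma^t$. The component $\Pi_-\xi^\circ$ is the response of a fixed stable system to a bounded initial state and an input bounded in $\ell^2$. Hence $\|\xi^\circ\|_Q\le M$.

Let $(\xi',u')=\pi_w(z')$ and $(\xi,u)=\pi_w(z)$. Then $\mathcal Bu'=\Pi_+z'=0$. The minimality of $u^\circ$ gives both

$$\|u^\circ+u'\|_w^2=\|u^\circ\|_w^2+\|u'\|_w^2\qquad\text{and}\qquad\|u\|_w\ge\|u^\circ\|_w.$$

Compare $(\xi,u)$ with $(\xi^\circ+\xi',u^\circ+u')$, which is also a trajectory from $z$. The possibly large term $\|u^\circ\|_w^2$ cancels, leaving

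$$\|\xi\|_Q^2\le\|\xi^\circ+\xi'\|_Q^2+\|u'\|_w^2\le M+2z'^*\bar P_wz'.$$

Finally, each $u_t$ has the least weighted norm among the solutions of $C^\top u_t=\eta_t-\xi_t$, since otherwise $(\xi,u)$ would not be optimal. A second use of Lemma 2 gives $\|u\|^2\le M(1+\|\xi\|_Q^2)$. The claim follows from $z^*\Sigma_wz=\|\xi\|_Q^2+\|u\|^2$. ∎

## Appendix D: Proof of Lemma 6

By Lemma 3, it suffices to construct a trajectory of small cost. In terms of generating functions such as $\hat\xi(\zeta)=\sum_t\xi_t\zeta^t$, (7) reads

$$(I-\zeta\Lambda)\hat\xi+C^\top\hat u=z.$$

The vector $\Lambda^{\nu-1}z$ is reachable using the sensors in $J$. By (20), there is a trajectory $(\xi^0,u^0)$ from $z$ that uses only these sensors, vanishes for $t\ge\nu$, and has norm at most $M|z|$.

Let $\phi(\zeta)=\prod_\lambda(1-\lambda\zeta)$, where the product runs over the distinct eigenvalues of $\Lambda$ of modulus one. Put

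$$\epsilon=\mu^{1/(2p)},\qquad \phi_\epsilon(\zeta)=\phi((1-\epsilon)\zeta),\qquad h=(\phi/\phi_\epsilon)^p,$$

and define

$$\hat\xi=h\,(I-\zeta\Lambda)^{-1}z+(1-h)\hat\xi^0,\qquad \hat u=(1-h)\hat u^0.$$

This pair satisfies the trajectory equation. For $z_\lambda\in\ker(\Lambda-\lambda I)^p$,

$$(I-\zeta\Lambda)^{-1}z_\lambda=\sum_{l=0}^{p-1}\frac{\zeta^l(\Lambda-\lambda I)^lz_\lambda}{(1-\lambda\zeta)^{l+1}}.$$

Hence $\phi^p(I-\zeta\Lambda)^{-1}z$ is a polynomial, bounded by $M|z|$ on the unit circle. Since $\phi_\epsilon$ has no zero in the closed unit disk, $\xi$ and $u$ are square-summable.

For $|\zeta|=1$, put $\varrho=\min_\lambda|1-\lambda\zeta|$. Each factor of $\phi_\epsilon$ satisfies

$$|1-(1-\epsilon)\lambda\zeta|\ge\max\{\epsilon,\ |1-\lambda\zeta|-\epsilon\}\ge\tfrac13\big(\epsilon+|1-\lambda\zeta|\big).$$

The eigenvalues are distinct, so all factors except the one attaining $\varrho$ are at least $c$. Thus $|\phi_\epsilon|\ge c(\epsilon+\varrho)$. Also $|\phi-\phi_\epsilon|\le M\epsilon$, and therefore $|1-h|\le M\epsilon/(\epsilon+\varrho)$.

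For $1\le l\le p$, the integral of $(\epsilon+\varrho)^{-2l}$ over the circle is at most $M\epsilon^{1-2l}$. Parseval's identity gives

$$\|u\|^2\le M\epsilon|z|^2,\qquad \|\xi\|^2\le M\epsilon^{1-2p}|z|^2.$$

The input uses only sensors of weight at least $\mu=\epsilon^{2p}$. Hence

$$\mathcal C_w(\xi,u)\le M\big(\epsilon^{1-2p}+\epsilon/\mu\big)|z|^2=2M\mu^{-\theta_p}|z|^2.\qquad∎$$

## Appendix E: Proof of Lemma 7

In this proof, constants may also depend on $V$ and $z$. Let $(\xi,u)=\pi_w(z)$ and $\beta=z^*\bar P_wz$. Only sensors with $w_j\le\mu$ contribute to $VC^\top u$, and

$$\sum_{j:\,w_j\le\mu}\|u_j\|^2\le\mu\|u\|_w^2\le\mu\beta.$$

By (20),

$$V\xi_t=\mathcal J^te_p-\sum_{l=0}^t\mathcal J^{t-l}VC^\top u_l.$$

One has $|\mathcal J^te_p|\ge c_1(t+1)^{p-1}$ and $\|\mathcal J^t\|\le M(t+1)^{p-1}$. The Cauchy–Schwarz inequality gives

$$|V\xi_t|\ge(t+1)^{p-1}\Big(c_1-M_1\sqrt{(t+1)\mu\beta}\Big).$$

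Put $\tau=c_1^2/(4M_1^2\mu\beta)$. Then $|\xi_t|\ge c(t+1)^{p-1}$ whenever $t+1\le\tau$. If $\tau\ge1$, summation gives $z^*\Sigma_wz\ge\|\xi\|_Q^2\ge c\tau^{2p-1}$. If $\tau<1$, the same lower bound follows from $\Sigma_w\ge\bar P>0$. ∎
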